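# The Approximation Threshold of the Ordered Gradual Covering Location Problem with Non-Negative Modeling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ordered Gradual Covering Location Problem (OGCLP) asks for $p$ locations on a network that maximize a weighted sum of the sorted coverage values of $n$ customers. In this paper we study its approximability for modeling weights that are non-negative but otherwise arbitrary. Let $\Lambda(k)$ be the total weight of the $k$ best-covered positions. For piecewise linear or stepwise decay functions and any fixed $\varepsilon$ and $C$, we give a deterministic polynomial-time algorithm whose ratio is at least $1-\varepsilon$ times the minimum of $\Lambda(\lceil(1-1/e-\varepsilon)k\rceil)/\Lambda(k)$ over the ranks $k>C\log n$. The same quotient, with $+\varepsilon$ in place of $-\varepsilon$, limits every polynomial-time algorithm. If it is below a constant for all large $n$ at some rank $n^{\Omega(1)}$, then that constant cannot be achieved unless P = NP. Under the randomized Gap Exponential Time Hypothesis, ranks $\omega(\log n)$ suffice. For example, if the $k$-th best-covered customer has weight about $k^{s-1}$, the threshold is $(1-1/e)^s$ for $s>0$ (assuming P ≠ NP), and harmonic weights admit an approximation scheme. The main tool is a polynomial-time algorithm for covering problems with logarithmically many objectives.

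**Keywords:** Gradual Covering, Ordered Median Function, Network Location, Approximation Algorithms

## 1 Introduction

In this paper we determine how the modeling vector of the multi-facility OGCLP governs its approximability. Berman, Kalcsics, Krass and Nickel [3] introduced the model as a common framework for the median, center and cover objectives. Each customer receives a coverage value that decays with the distance to the nearest facility. These values are sorted, multiplied by the modeling weights, and added up. For several facilities, [3] gives finite dominating sets for two classes of modeling vectors, together with integer programs that become difficult at about twenty nodes. It closes by asking for an effective algorithm, exact or approximate, for the general model.

Guarantees are available for special weights. If better-covered customers never receive smaller weights, the objective is submodular, and on a finite set of sites the greedy algorithm has ratio $1-1/e$ [15]. For equal weights this is best possible [10]. The discrete model has also been studied as a voting rule by Elkind and Ismaili [9], under restrictions on the weights. (The rules in [17] are different: they sort the facilities of one customer.) For the ordered $p$-median problem there are logarithmic [2] and constant [6, 7] ratios, which use monotone weights and the triangle inequality. These do not transfer, because the equivalence in [3] shifts the objective by a constant. We are not aware of an earlier guarantee for arbitrary non-negative weights.

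The goal of the current paper is to give such a guarantee and to show that it cannot be improved. The answer has a simple form. At almost all coverage levels that matter to the objective, a polynomial-time algorithm can serve nearly a fraction $1-1/e$ of the customers that an optimal solution serves. It also loses none of the first $O(\log n)$ ranks. Under standard hypotheses neither $1-1/e$ nor $\log n$ can be increased. The approximation ratio is the price of this loss of rank, measured by the modeling vector.

Grouping the ranks geometrically, as in [2, 7], leaves $m=\Theta(\log n)$ covering objectives that must be handled together. Chekuri, Vondrák and Zenklusen [8] achieve $1-1/e-\varepsilon$ for $m$ submodular objectives, but the exponent of their running time grows with $m$. For our problem this means quasi-polynomial time. The faster methods of Udwani [19] and of Spaeh and Miyauchi [18] need $p$ to be large compared with $m$. Inamdar [12] combines the ratio $1-1/e-\varepsilon$ with exact side constraints for one objective, in time exponential in $p$. Our algorithm works for every $p$, and its running time is polynomial in $2^m$ and the input size. It is restricted to coverage functions, and it may give up objectives of total weight $\varepsilon$, which is harmless for the OGCLP.

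The plan for the paper is as follows. Section 1.1 fixes the notation, and Section 1.2 states the results with examples. Section 2 solves the covering problem with many objectives. Section 3 applies it to networks. The lower bounds are proved in Section 4, and Section 5 contains concluding remarks.

### 1.1 Preliminaries

Let $G=(V,E)$ be a connected undirected network with positive rational edge lengths and nodes $v_1,\dots,v_n$, where $n\ge2$. Facilities may be placed at nodes or on edges. For a location set $S$, let $d_i(S)$ be the distance from $v_i$ to $S$.

As in [3], node $v_i$ has a demand $w_i\ge0$, radii $l_i\le u_i$, and a non-increasing decay function $f_i$ with values in $[0,1]$. Its coverage $c_i(d)$ at distance $d$ is $w_i$ for $d\le l_i$, is $w_if_i(d)$ for $l_i<d\le u_i$, and is $0$ for $d>u_i$. We write $c_i(S)=c_i(d_i(S))$.

Throughout, the $f_i$ are piecewise linear with rational data, and each piece is an interval that is open on the left and closed on the right. Jumps are allowed and convexity is not required. This includes the linear, stepwise and piecewise linear decay functions of [3].

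Let $c_{[1]}(S)\ge\dots\ge c_{[n]}(S)$ be the sorted coverage values. We call the index in this list the *rank*. For a rational modeling vector $\lambda\ge0$, the OGCLP is to maximize

$$g(S)=\sum_{k=1}^n\lambda_{n-k+1}\,c_{[k]}(S)\qquad\text{subject to } |S|\le p .$$

The optimal value is denoted by OPT. We may assume $p\le n$. We write $[p]=\{1,\dots,p\}$, $x_+=\max\{x,0\}$ and $\log=\log_2$, and we set

$$\alpha=1-1/e .$$

### 1.2 The Threshold and Its Relationship to the Modeling Vector

Define $\Lambda(k)=\lambda_{n-k+1}+\dots+\lambda_n$, with $\Lambda(0)=0$. Let $n_t(S)$ be the number of nodes with $c_i(S)\ge t$. Since $c_{[k]}(S)\ge t$ if and only if $n_t(S)\ge k$, we have

$$g(S)=\int_0^\infty\Lambda(n_t(S))\,dt. \tag{1}$$

For $0<a\le1$ and $K\ge0$, define

$$\rho(\lambda;a,K)=\min\left\{\frac{\Lambda(\lceil ak\rceil)}{\Lambda(k)}\;:\;K<k\le n,\ \Lambda(k)>0\right\},$$

where the minimum of the empty set is $1$.

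**Theorem 1.1** *Fix $\varepsilon\in(0,1/4)$ and a positive integer $C$. Let $K=\min\{n,C\lceil\log n\rceil\}$, and let*

$$r(k)=k\ \text{ for }k\le K,\qquad r(k)=\max\{K,\lceil(\alpha-\varepsilon)k\rceil\}\ \text{ for }k>K.$$

*There is a deterministic polynomial-time algorithm that, given an OGCLP instance with piecewise linear decay functions and $\lambda\ge0$, returns a set $S$ of at most $p$ locations such that*

$$g(S)\ \ge\ (1-\varepsilon)\int_0^\infty\Lambda\big(r(n_t(S^*))\big)\,dt\qquad\text{for every }S^*\text{ with }|S^*|\le p. \tag{2}$$

*In particular, $g(S)\ge(1-\varepsilon)\,\rho(\lambda;\alpha-\varepsilon,C\log n)\,\mathrm{OPT}$.*

The theorem also holds for the discrete OGCLP, with an arbitrary non-negative matrix of coverage values.

For the converse, we fix a modeling vector $\lambda^n\ge0$ for each $n$. All such sequences are assumed to be computable in time polynomial in $n$.

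**Theorem 1.2** *Let $\varepsilon\in(0,1/4)$ and $\rho_0\in(0,1]$. Suppose that $\rho(\lambda^n;\alpha+\varepsilon,K_n)<\rho_0$ for all large $n$. Then no polynomial-time algorithm achieves ratio $\rho_0$ for the OGCLP with the vectors $\lambda^n$, in either of the following cases.*

1. *$K_n\ge n^\delta$ for some $\delta>0$ and all large $n$, and P ≠ NP.*
2. *$K_n/\log n\to\infty$, and the randomized Gap Exponential Time Hypothesis (Gap-ETH) holds.*

*This is true even for unit edge lengths, demands in $\{0,1\}$, and one coverage radius per node.*

The *threshold* of a sequence $\lambda^n$ is the supremum of the constant ratios achievable in polynomial time. Threshold $1$ means that there is a polynomial-time approximation scheme (PTAS). The following values are verified in Section 4.1. The upper bounds assume Gap-ETH. When the ranks involved are at least $n^\delta$, P ≠ NP suffices.

**Examples of thresholds for different modeling vectors**

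**Power weights.** Rank $k$ has a weight $\gamma_k>0$ that does not depend on $n$, with $\gamma_k/k^{s-1}\to1$. For $s>0$ the threshold is $\alpha^s$, assuming only P ≠ NP. This is about $0.795$ for $s=1/2$, $0.632$ for $s=1$, and $0.400$ for $s=2$. For $s\le0$, which includes harmonic weights, there is a PTAS.

**k-Cover, k-Centra and k-Centdian-cover.** Fix $\xi\in[0,1]$. The objective is $1-\xi$ times the average of the $k_n$ largest coverage values, plus $\xi$ times the $k_n$-th largest. There is a PTAS if $k_n=O(\log n)$. If $k_n/\log n\to\infty$, the threshold is $(1-\xi)\alpha$.

**Trimmed-Cover.** The ranks $b_n+1,\dots,k_n$ have weight $1$ and all others have weight $0$. Suppose $b_n<k_n$ and $k_n/\log n\to\infty$. The threshold is $\alpha$ if $b_n=O(\log n)$, and it is $0$ if $b_n/\log n\to\infty$.

## 2 Covering Several Levels at Once

We first consider a problem without a network. Its input consists of:

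- disjoint finite sets $U_1,\dots,U_m$, called *levels*, with union $U$;
- positive integer targets $k_j$, and weights $\omega_j\ge0$ with $\sum_j\omega_j=1$;
- a finite set $\Gamma$ and a positive integer $p$;
- a finite set of *items*, where item $x$ covers a set $\mathrm{cov}(x)\subseteq U$ and carries a *tag* $\tau(x)\subseteq\Gamma$.

A *block* $S$ is a finite sequence of items with pairwise disjoint tags. Its length is $|S|$, and $\mathrm{cov}(S)$ and $\tau(S)$ are the unions over its items. A block is *complete* if $|S|=p$ and $\tau(S)=\Gamma$. Tags will later protect the first $K$ ranks. Let $I$ be the input size.

**Theorem 2.1** *For every fixed $\varepsilon>0$ there is a deterministic algorithm, polynomial in $2^{m+|\Gamma|}pI$, that outputs a list of complete blocks with the following property. If some complete block $O$ satisfies $|\mathrm{cov}(O)\cap U_j|\ge k_j$ for all $j$, then the list contains a block $S$ with*

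$$\sum_{j\,:\ |\mathrm{cov}(S)\cap U_j|<(\alpha-\varepsilon)k_j}\omega_j\ \le\ \varepsilon .$$

Reaching $\alpha k_j$ in expectation would not be enough. If each of $p$ levels needs its own item, then $p$ independent samples from $O$ miss about $p/e$ levels completely.

Instead, we split $O$ at random into a constant number $q$ of parts. A dynamic program, which does not know $O$, finds a substitute for a typical part with almost no loss (Section 2.1). The substitutes overlap essentially no more than independent ones would (Section 2.2). If they also satisfy a regularity condition, their union is large with high probability (Section 2.3). We enforce this condition by repeatedly refining the levels (Section 2.4).

Fix $O=(o_1,\dots,o_p)$ as in the theorem. Choose pairwise disjoint sets $A_i\subseteq\mathrm{cov}(o_i)$ whose union has exactly $k_j$ elements in $U_j$. Write $A(B)=\bigcup_{i\in B}A_i$ for $B\subseteq[p]$. Let $\mu$ give mass $1/k_j$ to each element of $U_j$, so that $\mu(A([p])\cap U_j)=1$.

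A *$t$-random* subset of $[p]$ contains each index independently with probability $t$. A *random partition* $B_1,\dots,B_q$ assigns each index independently and uniformly to one of $q$ parts. We always write $\theta=1/q$.

### 2.1 Tables of Blocks

**Lemma 2.1** *Fix integers $q\ge2$ and $M\ge1$. Let $\mathcal P$ be a partition of $U$ that divides each level into at most $M$ cells. In time polynomial in $2^{m+|\Gamma|}pI$, and without knowing $O$, one can compute a set $\mathcal T(\mathcal P)$ of blocks with the following property. There is a random map $B\mapsto S(B)\in\mathcal T(\mathcal P)$ that always satisfies $|S(B)|=|B|$ and $\tau(S(B))=\bigcup_{i\in B}\tau(o_i)$. For a $\theta$-random $B$, independent of the map,*

$$\mathbb E\sum_j\omega_j\sum_{P\in\mathcal P,\,P\subseteq U_j}\Big(\mu(A(B)\cap P)-\mu(\mathrm{cov}(S(B))\cap P)\Big)_+\ \le\ 3\theta^2 .$$

The proof uses a random order of insertion, in the spirit of the residual random greedy analysis in [5].

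**Proof**

Put $\eta=\theta^2/M$ and $\delta=\eta^2$, and write $\omega_P=\omega_j$ for a cell $P\subseteq U_j$. Let $\psi(x)$ equal $0$ for $x\le0$, equal $x^2/(2\eta)$ for $0\le x\le\eta$, and equal $x-\eta/2$ for $x\ge\eta$. This function is non-decreasing and $1$-Lipschitz, and

$$x_+\le\psi(x)+\eta/2,\qquad \psi(x+y)\le\psi(x)+\psi'(x)y+y^2/(2\eta). \tag{3}$$

For a block $S$ and a vector $b\in\{0,\delta,2\delta,\dots,1\}^{\mathcal P}$, define

$$\Psi(S,b)=\sum_P\omega_P\,\psi\big(b_P-\mu(\mathrm{cov}(S)\cap P)\big).$$

The table has entries indexed by $(s,\Gamma',b)$, where $0\le s\le p$ and $\Gamma'\subseteq\Gamma$. Every entry $(0,\emptyset,b)$ is the empty block. To compute entry $(s+1,\Gamma',b)$, consider all blocks with tag $\Gamma'$ that arise by appending one item to an entry of length $s$. Store one that minimizes $\Psi(\cdot,b)$, if any exists. Let $\mathcal T(\mathcal P)$ be the set of stored blocks. There are at most $(p+1)2^{|\Gamma|}(1+1/\delta)^{mM}$ entries, which gives the running time.

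We now define the map. Let $a_{iP}=\mu(A_i\cap P)$ and $a_P(B)=\sum_{i\in B}a_{iP}$. Round each $a_{iP}$ independently to one of the two neighboring multiples of $\delta$, preserving its mean. The result $\tilde a_{iP}$ has variance at most $\delta a_{iP}$. Put

$$b_P(B)=\min\Big\{1,\sum_{i\in B}\tilde a_{iP}\Big\},$$

and let $S(B)$ be the entry with index $\big(|B|,\bigcup_{i\in B}\tau(o_i),b(B)\big)$. For $i\notin B$, the block $S(B)$ followed by $o_i$ competes for the entry $S(B\cup\{i\})$. By induction, all these entries exist. Let $F(B)$ be the expectation of $\Psi(S(B),b(B))$ over the rounding.

Fix $B$ and a cell $P$. Let $\phi_P$ be a multiple of the indicator of $\mathrm{cov}(S(B))\cap P$, with values in $[0,1]$, such that

$$\int\phi_P=\min\{b_P(B),\ \mu(\mathrm{cov}(S(B))\cap P)\}.$$

Put $x_P=b_P(B)-\int\phi_P$ and $v_{iP}=\int_{A_i}\phi_P$. The term of $P$ in $\Psi(S(B),b(B))$ is $\omega_P\psi(x_P)$. Since the $A_i$ are disjoint, $\sum_iv_{iP}\le b_P(B)$.

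Appending $o_i$, for $i\notin B$, gives a block that covers mass at least $\int\phi_P+a_{iP}-v_{iP}$ in $P$. Meanwhile $b_P$ grows by at most $\tilde a_{iP}$. The new argument of $\psi$ is therefore at most

$$x_P+(\tilde a_{iP}-a_{iP})+v_{iP}.$$

The variable $\tilde a_{iP}$ is independent of $x_P$. By the Lipschitz property and (3), the expected value of $\psi$ grows by at most $\mathbb Ev_{iP}+\eta a_{iP}/2$. Summing over cells and over $i$, we obtain

$$\sum_{i\notin B}\big(F(B\cup\{i\})-F(B)\big)\le\sum_P\omega_P\,a_P(B)+\eta/2 .$$

For a $t$-random $B$, the right side has mean $t+\eta/2$. The left side has mean $(1-t)\frac{d}{dt}\mathbb EF(B)$. As $F(\emptyset)=0$ and $\theta\le1/2$, integration gives $\mathbb EF(B)\le\theta^2+\theta\eta$ at $t=\theta$.

Finally, $a_P(B)\le1$, so the variance bound gives $\mathbb E|b_P(B)-a_P(B)|\le\sqrt\delta=\eta$. By (3), the expectation in the lemma is at most

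$$\theta^2+\theta\eta+M\eta/2+M\eta\le3\theta^2. \qquad\square$$

### 2.2 Random Partitions

The parts of a random partition are dependent, and $S(B)$ may depend on $B$ in a complicated way. The next lemma shows that the dependence does no harm. It requires no monotonicity of $z$.

**Lemma 2.2** *For every integer $h\ge0$ and every $\eta>0$, the following holds for all $q\ge q_0(h,\eta)$. Let $p$ be arbitrary, let $H\subseteq[p]$ with $|H|\le h$, and let $z:2^{[p]}\to[0,1]$. For a $\theta$-random $B$, put*

$$z_0=\mathbb E[z(B)\mid B\cap H=\emptyset],\qquad z_i=\mathbb E[z(B)\mid B\cap H=\{i\}]\quad(i\in H).$$

*Then a random partition satisfies*

$$\mathbb E\prod_{a=1}^q\big(1-z(B_a)\big)\ \le\ e^{-qz_0}\prod_{i\in H}(1-z_i)+\eta .$$

We use the Fourier expansion for product measures and a fourth-moment bound on its linear part. See [16] for these standard tools.

**Proof**

Choose $Y\ge1$ and $\zeta\in(0,1)$ with $e^{-Y}+\zeta Y\le\eta/2$. Implied constants depend only on $h$, $Y$ and $\zeta$. Let $y=\min\{qz_0,Y\}$. On subsets of $[p]\setminus H$, let $f_0\le z$ be a non-negative multiple of $z$ with mean $y\theta$, and let $f_i(B)=z(B\cup\{i\})$ for $i\in H$.

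Put $q'=\lceil(1-\zeta)q\rceil$. For large $q$ we have $q'+h\le(1-\zeta/2)q$. With probability $1-O(\theta)$, the elements of $H$ fall into different parts. By symmetry we may then assume that these are the parts $q'+1,\dots,q'+|H|$. From now on, all sets are restricted to $[p]\setminus H$.

Consider the factors $1-f_0(B_1),\dots,1-f_0(B_{q'})$, followed by the factors $1-f_i(B_a)$ of the parts that contained the elements $i\in H$. Let $X_a$ be the product of the first $a$ of them. The expectation in the lemma is at most $\mathbb EX_{q'+|H|}+O(\theta)$.

*A covariance formula.* Fix $1\le a<q'+|H|$, and put $t=a\theta$, $W=B_1\cup\dots\cup B_a$ and $B=B_{a+1}$. Given $W$, the variable $X_a$ is independent of $B$. Expand $\mathbb E[X_a\mid W]$ in products of the variables $(1_{i\in W}-t)/\sqrt{t(1-t)}$. Expand a function $f(B)$ in products of the variables $(1_{i\in B}-\theta)/\sqrt{\theta(1-\theta)}$. Denote the coefficients by $\hat X(J)$ and $\hat f(J)$.

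Different indices are independent. The two variables of one index have correlation $-\nu$, where

$$\nu^2=\frac{t\theta}{(1-t)(1-\theta)}=O(\theta).$$

Hence

$$\mathrm{Cov}(X_a,f(B))=\sum_{J\ne\emptyset}(-\nu)^{|J|}\hat X(J)\hat f(J). \tag{4}$$

For $f$ with values in $[0,1]$, this is $O(\theta^{1/2})$ in absolute value. Each of the last $|H|$ steps therefore satisfies

$$\mathbb EX_{a+1}\le(1-z_i)\,\mathbb EX_a+O(\theta^{1/2}). \tag{5}$$

*The first $q'$ steps.* Let $a<q'$ and $f=f_0$. Since $\mathbb Ef_0^2\le Y\theta$, the terms of (4) with $|J|\ge2$ contribute $O(\theta^{3/2})$. The terms with $|J|=1$ add up to $-\theta\sum_ic_i\,td_i$, where

$$c_i=\mathbb E[f_0(B)\mid i\in B]-\mathbb E[f_0(B)\mid i\notin B],\qquad d_i=\mathbb E[X_a\mid i\in W]-\mathbb E[X_a\mid i\notin W].$$

Parseval's identity gives $\sum c_i^2\le2Y$ and $\sum(td_i)^2\le t/(1-t)=O(1)$.

We also have two one-sided bounds. First, $c_i\ge-\mathbb E[f_0(B)\mid i\notin B]\ge-2Y\theta$. Second, moving $i$ from outside $W$ into a part $B_b$ with $b\le a$ raises $X_a$ by at most $f_0(B_b\setminus\{i\})$. Hence $d_i\le2Y\theta$.

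Call $i$ *large* if $|c_i|>\theta^{1/2}$, and *small* otherwise. For large $q$, every large index has $c_i>0$. So

$$\sum_{i\text{ large}}c_i\,td_i\le2Y\theta\cdot\theta^{-1/2}\sum_ic_i^2=O(\theta^{1/2}).$$

For the small indices, put $\sigma^2=\sum_{i\text{ small}}c_i^2$ and $L=\sum_{i\text{ small}}c_i(1_{i\in B}-\theta)$. Then

$$\mathbb EL^4\le3\theta^2\sigma^4+\theta\sum_{i\text{ small}}c_i^4=O(\theta^2).$$

By Hölder's inequality,

$$\theta(1-\theta)\sigma^2=\mathbb E[f_0L]\le(Y\theta)^{3/4}(\mathbb EL^4)^{1/4}=O(\theta^{5/4}).$$

Thus $\sigma=O(\theta^{1/8})$, and Cauchy–Schwarz gives $\sum_{i\text{ small}}c_i\,td_i=O(\theta^{1/8})$.

It follows that $\mathrm{Cov}(X_a,f_0(B))\ge-O(\theta^{9/8})$, and so

$$\mathbb EX_{a+1}\le(1-y\theta)\,\mathbb EX_a+O(\theta^{9/8}).$$

This inequality is trivial for $a=0$. Iterating it gives

$$\mathbb EX_{q'}\le e^{-(1-\zeta)y}+O(\theta^{1/8})\le e^{-qz_0}+e^{-Y}+\zeta Y+O(\theta^{1/8}).$$

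Together with (5), this proves the lemma. $\square$

### 2.3 Assembling the Blocks

In this subsection, $(\Omega,\mu)$ is any finite set with a measure. Inner products and norms are those of $L^2(\mu)$.

**Lemma 2.3** *For every $\varepsilon>0$ the following holds for all $q\ge q_1(\varepsilon)$. Let $\beta_1,\dots,\beta_p$ be non-negative functions on $\Omega$ whose sum $\beta$ satisfies $\beta\le1$ and $\int\beta=1$. For each $B\subseteq[p]$, let $Z(B):\Omega\to[0,1]$ be a random function of the form*

$$Z(B)=\sum_{i\in B}\beta_i-D(B)+N(B),\qquad D(B)\ge0,\quad\int N(B)=0 .$$

*Suppose that, for a $\theta$-random $B$,*

$$\mathbb E\int D(B)\le\theta^{3/2},\qquad \mathbb E|\langle N(B),w\rangle|\le\theta^2\|w\|\ \text{ for every function }w. \tag{6}$$

*Given a random partition, draw $Z_1,\dots,Z_q$ independently, with $Z_a$ distributed as $Z(B_a)$. Then*

$$F=\int\Big(1-\prod_{a=1}^q(1-Z_a)\Big)$$

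*is at least $\alpha-\varepsilon$ with probability at least $1-\varepsilon$.*

**Proof**

Choose $\kappa$ with $e^{-\kappa\varepsilon}\le\varepsilon/2$, and then $\gamma>0$ with $e^\kappa\kappa^2\gamma\le\varepsilon/2$. Below, $o(1)$ tends to zero as $q\to\infty$, at a rate that depends only on $\kappa$ and $\gamma$. We show that

$$\mathbb Ee^{-\kappa F}\le e^{-\kappa\alpha}+\kappa^2\gamma/2+o(1). \tag{7}$$

Markov's inequality then gives $\Pr[F<\alpha-\varepsilon]\le\varepsilon/2+\varepsilon/4+o(1)$, as required.

Let $\Xi$ be an independent Poisson process on $\Omega$ with intensity $\kappa\mu$, viewed as a multiset. For $f:\Omega\to[0,1]$, write $[f]=\prod_{u\in\Xi}(1-f(u))$. Then

$$\mathbb E[f]=e^{-\kappa\int f},\qquad [f][f']=[f+f'-ff'] .$$

In particular, $\mathbb Ee^{-\kappa F}=\mathbb E\prod_a[Z_a]$.

Let $H=\{i:\int\beta_i>\gamma\}$, so that $|H|\le1/\gamma$. For each fixed $\Xi$, apply Lemma 2.2 to $z(B)=1-\mathbb E\big([Z(B)]\,\big|\,\Xi\big)$. This gives

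$$\mathbb Ee^{-\kappa F}\le\mathbb E_\Xi\Big(e^{-qz_0}\prod_{i\in H}(1-z_i)\Big)+o(1). \tag{8}$$

For large $q$, the event $B\cap H=\emptyset$ has probability at least $1/2$, and each event $B\cap H=\{i\}$ has probability at least $\theta/2$. Note also that $\int Z(B)\le\sum_{i\in B}\int\beta_i\le1$.

*The factors $1-z_i$.* Let $Z$ and $Z'$ be independent copies of $Z(B)$ conditioned on $B\cap H=\{i\}$. Let $w:\Omega\to[0,1]$ satisfy either $\int w\le1$ or $w\equiv1$. Use (6), and in the second case $\int N(B)=0$, to obtain

$$\mathbb E|\langle Z-\beta_i,w\rangle|\le\theta+2\theta^{1/2}+2\theta=o(1).$$

The three terms come from the indices in $B\setminus H$, from $D$, and from $N$.

Apply this with $w=1$, with $w=\beta_i$, and, conditionally on $Z'$, with $w=Z'$. In mean, $\int Z$ is then within $o(1)$ of $\int\beta_i$, and both $\langle Z,\beta_i\rangle$ and $\langle Z,Z'\rangle$ are within $o(1)$ of $\|\beta_i\|^2$. Therefore

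$$\mathbb E_\Xi\big(1-z_i-[\beta_i]\big)^2=\mathbb Ee^{-\kappa\int(Z+Z'-ZZ')}-2\,\mathbb Ee^{-\kappa\int(Z+\beta_i-Z\beta_i)}+e^{-\kappa\int(2\beta_i-\beta_i^2)}=o(1).$$

So each $1-z_i$ in (8) can be replaced by $[\beta_i]$ at a cost of $o(1)$.

*The factor $e^{-qz_0}$.* Now let $Z$, $D$ and $N$ be conditioned on $B\cap H=\emptyset$, and put $y=q\,\mathbb EZ$. By the Bonferroni inequality, $1-[Z]$ is at least $\sum_{u\in\Xi}Z(u)$ minus the sum of $Z(u)Z(u')$ over unordered pairs of points of $\Xi$. Hence $qz_0\ge\sum_{u\in\Xi}y(u)-R(\Xi)$, where $R\ge0$ and

$$\mathbb E_\Xi R=\frac{\kappa^2q}{2}\,\mathbb E\Big(\int Z\Big)^2\le\frac{\kappa^2q}{2}(\theta\gamma+\theta^2).$$

Here we used $\int\beta_i\le\gamma$ for $i\notin H$. As $z_0\ge0$, it follows that $e^{-qz_0}\le\prod_{u\in\Xi}e^{-y(u)}+R(\Xi)$.

Put $v=y+\sum_{i\in H}\beta_i$. Since $1-\beta_i\le e^{-\beta_i}$, inequality (8) becomes

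$$\mathbb Ee^{-\kappa F}\le\exp\Big(-\kappa\int(1-e^{-v})\Big)+\kappa^2\gamma/2+o(1). \tag{9}$$

*The integral.* We have $v=\beta-q\,\mathbb ED+\chi$, where $\chi=q\,\mathbb EN$. By (6), $\|\chi\|\le2\theta$ and $\int v\ge1-2\theta^{1/2}$.

The function $\varphi(x)=x-1+e^{-x}$ is increasing for $x\ge0$. It satisfies $\varphi'(x)\le x$, and $\varphi(x)\le x/e$ on $[0,1]$. Since $0\le v\le\beta+|\chi|$, we get

$$\varphi(v)\le\beta/e+\beta|\chi|+\chi^2/2 .$$

As $\|\beta\|\le1$, this gives $\int\varphi(v)\le1/e+o(1)$. Thus $\int(1-e^{-v})=\int v-\int\varphi(v)\ge\alpha-o(1)$, and (7) follows from (9). $\square$

### 2.4 Refining the Levels

It remains to enforce (6). We do this by an energy-increment argument of the kind used for weak regularity [11]. We are now ready to prove Theorem 2.1.

**Proof**

Choose $q\ge q_1(\varepsilon/2)$ with $2\theta+3\theta^{1/2}\le\varepsilon/2$. Put $L=4q^{12}$, $T=q^6L$ and $M=2^T$.

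*The algorithm.* Let $\mathcal P_1$ be the partition of $U$ into levels. In round $t=1,\dots,T$, compute $\mathcal T(\mathcal P_t)$ and branch over all its blocks. On the branch of a block $S_t$, obtain $\mathcal P_{t+1}$ by splitting every cell into its parts inside and outside $\mathrm{cov}(S_t)$. At the end of each branch, output every complete block that is a concatenation of $q$ blocks from $\mathcal T(\mathcal P_1)\cup\dots\cup\mathcal T(\mathcal P_T)$. Since $q$, $T$ and $M$ are constants, the running time is as claimed.

*A random branch.* Let $S^t(\cdot)$ be the random map of Lemma 2.1 for $\mathcal P_t$. Let $\pi_t$ be the operator that averages a function over each cell of $\mathcal P_t$. On a cell $P$, define $Z^t(B)$ as the indicator of $\mathrm{cov}(S^t(B))\cap P$, scaled down if necessary so that its integral is at most $\mu(A(B)\cap P)$. More precisely, its integral is the smaller of $\mu(\mathrm{cov}(S^t(B))\cap P)$ and $\mu(A(B)\cap P)$. Put

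$$D^t(B)=\pi_t1_{A(B)}-\pi_tZ^t(B)\ge0,\qquad R^t(B)=Z^t(B)-\pi_tZ^t(B).$$

For every $\mathcal P_t$, Lemma 2.1 gives

$$\sum_j\omega_j\,\mathbb E\int_{U_j}D^t(B)\le3\theta^2. \tag{10}$$

In round $t$, follow the branch $S_t=S^t(B^t)$, using a fresh $\theta$-random set $B^t$ and a fresh copy of the map. Let $R_t$ be the resulting function $R^t(B^t)$.

Divide the rounds into $q^6$ consecutive *windows* of length $L$. Choose a window uniformly and independently, and let $s$ be its first round. Given the branch and the window, define $Z(B)=Z^t(B)$, where $t$ is uniform in the window and the map is again a fresh copy. With $\beta_i=\pi_s1_{A_i}$, we have

$$Z(B)=\sum_{i\in B}\beta_i-D^t(B)+N(B),\qquad N(B)=R^t(B)+(\pi_t-\pi_s)1_{A(B)} .$$

On each level, $\sum_i\beta_i$ is at most $1$ and has integral $1$, and $N(B)$ has integral $0$.

*The bound on $N$.* Fix a level $j$ and restrict all functions to $U_j$. The function $R_t$ is constant on the cells of $\mathcal P_{t+1}$ and has mean zero on the cells of $\mathcal P_t$. So $R_1,\dots,R_T$ are pairwise orthogonal. Moreover, $\|R_t\|^2\le\|Z^t(B^t)\|^2\le1$. The tensors $R_t\otimes R_t\in L^2(\mu\times\mu)$ are therefore pairwise orthogonal and have norm at most $1$. Their average over a window has squared norm at most $1/L$.

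Let $Q_t$ be the expectation of $R_t\otimes R_t$ given the earlier rounds, and let $Q$ be the average of the $Q_t$ over the window. The martingale differences $R_t\otimes R_t-Q_t$ have expected squared norm at most $1$. So their average has expected squared norm at most $1/L$. Thus

$$\mathbb E\|Q\|^2\le4/L=\theta^{12}.$$

Given the branch and the window, $Q$ is the expectation of $R^t(B)\otimes R^t(B)$ over fresh $t$, $B$ and map. Hence, for every $w$,

$$\mathbb E|\langle R^t(B),w\rangle|\le\langle Q,w\otimes w\rangle^{1/2}\le\|Q\|^{1/2}\|w\| .$$

Next, fix $B$ and the branch. The $\pi_t$ are nested orthogonal projections, so $\|\pi_t1_{A(B)}\|^2$ is non-decreasing in $t$ and lies in $[0,1]$. Its increase over a window bounds $\|(\pi_t-\pi_s)1_{A(B)}\|^2$ for every $t$ in that window. Averaging over the windows gives $\mathbb E\|(\pi_t-\pi_s)1_{A(B)}\|^2\le\theta^6$.

Consequently, the random variable

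$$\|Q\|^{1/2}+\mathbb E\big[\,\|(\pi_t-\pi_s)1_{A(B)}\|\ \big|\ \text{branch, window}\big]$$

has mean at most $2\theta^3$. With probability at least $1-2\theta$ it is at most $\theta^2$, and then the second condition in (6) holds on $U_j$.

*Conclusion.* Draw the level $j$ with probability $\omega_j$, independently of everything else. By (10) and Markov's inequality, the first condition in (6) fails with probability at most $3\theta^{1/2}$.

Now draw a random partition. For each part $B_a$, draw independently a round $t_a$ in the window and a copy of its map. Let $S$ be the concatenation of the blocks $S^{t_a}(B_a)$. Their lengths and tags match those of the parts of $O$. So $S$ is complete and appears in the list.

Each $Z_a=Z^{t_a}(B_a)$ vanishes outside $\mathrm{cov}(S)$. Hence $\mu(\mathrm{cov}(S)\cap U_j)$ is at least the quantity $F$ of Lemma 2.3 for $\Omega=U_j$. It follows that

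$$\Pr\big[\,|\mathrm{cov}(S)\cap U_j|<(\alpha-\varepsilon)k_j\,\big]\le2\theta+3\theta^{1/2}+\varepsilon/2\le\varepsilon .$$

The left side is the expected total weight of the levels on which $S$ fails. Some outcome $S$ therefore has failing weight at most $\varepsilon$. $\square$

## 3 Multiple Facilities on a Network

We now turn to Theorem 1.1. The finite dominating sets of [3] require special modeling vectors. We can do without them, because it suffices to preserve finitely many coverage thresholds.

**Lemma 3.1** *The following can be computed in polynomial time.*

1. *For given rational $t_1,\dots,t_m\ge0$, a finite set $Y\subset G$ such that every $x\in G$ has a point $y\in Y$ with $c_i(y)\ge t_j$ whenever $c_i(x)\ge t_j$.*
2. *A rational $c_{\min}>0$ such that every $x\in G$ has a point $y\in G$ with $c_i(y)\ge c_{\min}$ whenever $c_i(x)>0$.*

**Proof**

On an edge, $d_i$ is the minimum of two non-constant affine functions, so it takes each value at most twice.

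1. The set $\{d\ge0:c_i(d)\ge t_j\}$ is empty, is all of $[0,\infty)$, or is a closed interval $[0,r_{ij}]$. Let $Y$ consist of the nodes and all points with $d_i=r_{ij}$ for some $i$ and $j$. Between consecutive points of $Y$ on an edge, each $d_i-r_{ij}$ has constant sign. By continuity, an interior point can be replaced by either end point.

2. Cut the edges at the bottleneck points, where some $d_i$ changes slope, and at all points where some $d_i$ equals a breakpoint of $c_i$. On each open piece, every $c_i$ is affine and non-negative. So it is positive everywhere on the piece or nowhere. Let $c_{\min}$ be the least positive coverage value at a node, a cut point or the midpoint of a piece, or $1$ if there is none. $\square$

For the first $K$ ranks we use color coding [1], which was applied to partial covering by Bläser [4]. We need the following result of Naor, Schulman and Srinivasan [14]. In time $2^{O(K)}n^{O(1)}$ one can construct a family of colorings $V\to[K]$ such that every set of $K$ nodes receives distinct colors under at least one of them.

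We can now prove Theorem 1.1. Constants such as $\alpha-\varepsilon$ may be rounded to rationals in the favorable direction; we suppress this.

**Proof**

*Grouping the ranks.* Put $k_j=j$ for $j\le K+1$, and $k_{j+1}=\lfloor(1+\varepsilon)k_j\rfloor+1$ for $j>K$. Let $m$ be the last index with $k_m\le n$, so that $m=O(\log n)$. Define $r_0=0$ and

$$r_j=r(\min\{n,k_{j+1}-1\}),\qquad\Delta_j=\Lambda(r_j)-\Lambda(r_{j-1})\ge0 .$$

For $j\le K$ we have $r_j=j$. If $j>K$ and $\Delta_j>0$, then $r_j>K$. Since $(\alpha-\varepsilon)(1+\varepsilon)\le\alpha-\varepsilon/3$, in that case

$$r_j\le\lceil(\alpha-\varepsilon/3)k_j\rceil. \tag{11}$$

Put $h(S)=\sum_j\Delta_jc_{[k_j]}(S)$. For all location sets $S$ and $S^*$,

$$g(S)\ge\sum_j\Delta_j\,c_{[r_j]}(S),\qquad h(S^*)\ge\int_0^\infty\Lambda\big(r(n_t(S^*))\big)\,dt. \tag{12}$$

The first inequality holds because $c_{[k]}\ge c_{[r_j]}$ for $r_{j-1}<k\le r_j$. For the second, write $h(S^*)$ as the integral over $t$ of $\sum_{j:\,k_j\le n_t(S^*)}\Delta_j$. This sum is $\Lambda(r_j)$ for the last such $j$, and $r_j\ge r(n_t(S^*))$.

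The function $h$ is upper semicontinuous, so it has a maximizer $S^\circ$ among the sets of at most $p$ locations. It suffices to find $S$ with $g(S)\ge(1-\varepsilon)h(S^\circ)$. We may assume $h(S^\circ)>0$.

*Guessing the thresholds.* Let $\lambda_{\min}$ be the least positive modeling weight. By Lemma 3.1(2),

$$\lambda_{\min}c_{\min}\le h(S^\circ)\le\Lambda(n)\max_iw_i .$$

So among polynomially many powers of two there is a $\Phi$ with $\Phi\le h(S^\circ)<2\Phi$.

Round each $\Delta_jc_{[k_j]}(S^\circ)$ down to a multiple $z_j$ of $\varepsilon\Phi/(2m)$. The multipliers are non-negative integers with sum at most $4m/\varepsilon$. There are thus at most $2^{m+4m/\varepsilon}$ possibilities, which is polynomial in $n$. Put

$$t_j=\max\{z_{j'}/\Delta_{j'}:j'\ge j,\ \Delta_{j'}>0\},$$

or $t_j=0$ if the set is empty. For the correct guess,

$$t_1\ge\dots\ge t_m,\qquad t_j\le c_{[k_j]}(S^\circ),\qquad\sum_j\Delta_jt_j\ge(1-\varepsilon/2)\,h(S^\circ). \tag{13}$$

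*The covering instance.* For each guess with $\sum_j\Delta_jt_j>0$, and each coloring in the family, build the following instance.

- Level $j$ is $U_j=V\times\{j\}$. Its target is $k_j$, and $\omega_j$ is proportional to $\Delta_jt_j$.
- The set $\Gamma$ is the disjoint union of the $K$ colors and the ranks $1,\dots,K$.
- An item is a pair $(y,\tau)$, with $y\in Y$ from Lemma 3.1(1) and $\tau\subseteq\Gamma$. We require a perfect matching between the colors in $\tau$ and the ranks in $\tau$. A color may be matched to rank $k$ only if some node $v_i$ of that color has $c_i(y)\ge t_k$. The empty tag is allowed.
- The item $(y,\tau)$ has tag $\tau$ and covers all $(v_i,j)$ with $c_i(y)\ge t_j$.

There are at most $4^K|Y|$ items, and $m+|\Gamma|=O(\log n)$. So Theorem 2.1, applied with $\varepsilon/3$, runs in polynomial time. We evaluate $g$ on the locations of every block in every list, and return the best set.

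*Correctness.* Take the correct guess, and a coloring that gives distinct colors to the $K$ best-covered nodes under $S^\circ$. Move the facilities of $S^\circ$ to $Y$ by Lemma 3.1(1), repeating a facility if there are fewer than $p$. For each $k\le K$, choose a facility that gives the node of rank $k$ coverage at least $t_k$. Add the rank $k$ and the color of that node to the tag of this facility. By (13), the result is a complete block that meets all targets.

Let $S$ be the location set of the block provided by Theorem 2.1. Its tags partition $\Gamma$, so they match the $K$ ranks to distinct colors. There are thus distinct nodes with coverage at least $t_1,\dots,t_K$, respectively. As the thresholds are non-increasing, $c_{[r_j]}(S)\ge t_j$ for all $j\le K$.

If $j>K$, $\Delta_j>0$, and level $j$ does not fail, then (11) also gives $c_{[r_j]}(S)\ge t_j$. The failing levels have weight at most $\varepsilon/3$. By (12) and (13),

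$$g(S)\ge(1-\varepsilon/3)\sum_j\Delta_jt_j\ge(1-\varepsilon)\,h(S^\circ).$$

This proves (2). Finally, $\Lambda(r(k))\ge\rho(\lambda;\alpha-\varepsilon,C\log n)\,\Lambda(k)$ for every $k$, so the last claim follows from (1). $\square$

**Remark:** For the discrete OGCLP, let $Y$ be the given set of sites and let $c_{\min}$ be the least positive coverage value. The rest of the proof is unchanged.

## 4 Lower Bounds

In the maximum coverage problem we are given $M$ sets, and we choose $p$ of them to cover as many elements as possible. We use two known results. Both hold under the promise that some $p$ sets cover all elements, and for every fixed $\varepsilon'>0$.

- Feige [10]: unless P = NP, no polynomial-time algorithm covers a fraction $\alpha+\varepsilon'$ of the elements.
- Manurangsi [13, Corollary 2]: under randomized Gap-ETH, no algorithm does so in time $T(p)I^{o(p)}$, for any function $T$. Here $I$ is the input size.

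Randomized Gap-ETH states that, for some $\delta>0$, no randomized subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those in which at most a fraction $1-\delta$ of the clauses can be satisfied.

**Lemma 4.1** *Let $\lambda\in\mathbb Q^n$ be non-negative, and let $k\le n$ satisfy $\Lambda(\lceil(\alpha+\varepsilon)k\rceil)<\rho_0\Lambda(k)$. Consider a maximum coverage instance with $M\le\varepsilon n/4$ sets and $u\le\varepsilon k/4$ elements, in which $p$ sets cover everything. In polynomial time one can build an OGCLP instance on $n$ nodes, of the restricted form in Theorem 1.2, such that every solution of value at least $\rho_0\mathrm{OPT}$ yields $p$ sets covering more than $(\alpha+\varepsilon/2)u$ elements.*

**Proof**

Put $d=\lfloor(1-\varepsilon/4)k/u\rfloor$. Then $(1-\varepsilon/2)k\le du\le\min\{k,n-M\}$.

Create one node for each set, and join these nodes by a path. Create $d$ nodes for each element, each adjacent to the nodes of the sets containing that element. Attach the remaining $n-M-du$ nodes to the first set node. All edges have length $1$.

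Element nodes have demand $1$ and radius $1$. Of the other nodes, $k-du$ have demand $1$ and radius $n$, so they are always covered. The rest have demand $0$. Thus $g(S)$ is $\Lambda$ applied to the number of covered nodes of demand $1$, and $\mathrm{OPT}=\Lambda(k)$.

A solution of value at least $\rho_0\Lambda(k)$ covers more than $(\alpha+\varepsilon)k$ such nodes. At most $\varepsilon k/2$ of them are not element nodes. So it covers more than $(\alpha+\varepsilon/2)du$ element nodes.

A facility that is not at a set node covers at most one element node. It can therefore be moved to a set node without loss. After these moves, all copies of an element are covered together, and the result follows. $\square$

We are now ready to prove Theorem 1.2.

**Proof**

Suppose that a polynomial-time algorithm has ratio $\rho_0$. For every large $n$, some rank $k>K_n$ satisfies the hypothesis of Lemma 4.1. We need not know this rank, since we can try all $k\le n$ and keep the best choice of sets.

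1. Given a coverage instance, take a sufficiently large $n$, polynomial in $M+u$, with $n\ge4M/\varepsilon$ and $n^\delta\ge4u/\varepsilon$. Lemma 4.1 then contradicts Feige's theorem.

2. Given a coverage instance with $M\ge2$, sample $u=\lceil cp\log M\rceil$ elements independently and uniformly, and treat them as a new ground set. Choose $c=c(\varepsilon)$ large enough. By Hoeffding's inequality and a union bound over at most $M^p$ choices, the following holds with probability at least $2/3$: every choice of $p$ sets covers fractions of the sample and of the original ground set that differ by at most $\varepsilon/4$. The sample can still be covered completely.

   Since $K_n/\log n\to\infty$, there is an $n_0(p)$ such that Lemma 4.1 applies to the sample for all $n\ge\max\{n_0(p),4M/\varepsilon\}$. Try $n=2,3,\dots$ until the sets found cover more than a fraction $\alpha+\varepsilon/2$ of the sample. This takes time $T(p)I^{O(1)}$ for some function $T$. With probability at least $2/3$, these sets cover more than a fraction $\alpha+\varepsilon/4$ of the original elements. This contradicts Manurangsi's theorem. $\square$

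### 4.1 Thresholds for Special Cases

The two main theorems combine as follows, where $\varepsilon$ ranges over $(0,1/4)$ and $C$ over the positive integers.

**Corollary 4.1** *Assume randomized Gap-ETH. For piecewise linear decay functions, the threshold of any polynomial-time computable sequence $\lambda^n\ge0$ lies between*

$$\sup_{\varepsilon}\ \sup_C\ \liminf_{n\to\infty}\rho(\lambda^n;\alpha-\varepsilon,C\log n)\qquad\text{and}\qquad\inf_{\varepsilon}\ \sup_C\ \limsup_{n\to\infty}\rho(\lambda^n;\alpha+\varepsilon,C\log n).$$

**Proof**

For the lower bound, apply Theorem 1.1. The quotient does not decrease as $\varepsilon$ decreases or $C$ increases. Finitely many exceptional $n$ are handled by increasing $C$.

For the upper bound, let $\rho_0\le1$ exceed the right-hand expression. Then, for some $\varepsilon$ and every $C$, we have $\rho(\lambda^n;\alpha+\varepsilon,C\log n)<\rho_0$ for all large $n$. Let $C$ grow sufficiently slowly with $n$, and apply Theorem 1.2(2). $\square$

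The two bounds can differ only if the limiting quotient oscillates with $n$ or jumps at $a=\alpha$. They coincide for all the examples of Section 1.2.

**Power weights.** Here $\Lambda(k)\sim k^s/s$ for $s>0$, $\Lambda(k)\sim\ln k$ for $s=0$, and $\Lambda(k)$ converges for $s<0$. So $\Lambda(\lceil ak\rceil)/\Lambda(k)\to a^{\max\{s,0\}}$. For the upper bound, use the rank $k=n$ in Theorem 1.2(1).

**k-Cover, k-Centra and k-Centdian-cover.** We have $\Lambda(k)=(1-\xi)k/k_n$ for $k<k_n$, and $\Lambda(k)=1$ for $k\ge k_n$. If $k_n=O(\log n)$, then $\rho=1$ for large $C$. In general the quotient is at least $(1-\xi)a$ at every rank. If $k_n\to\infty$ and $a<1$, it tends to this value at rank $k_n$.

**Trimmed-Cover.** We have $\Lambda(k)=(\min\{k,k_n\}-b_n)_+$. If $b_n/\log n\to\infty$, the quotient vanishes at rank $b_n+1$ for large $n$. If $b_n=O(\log n)$, the quotient at rank $k$ is at least $a-b_n/k$, and at rank $k_n$ it tends to $a$.

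## 5 Summary

In this paper we gave a polynomial-time approximation algorithm for the multi-facility OGCLP with arbitrary non-negative modeling weights and piecewise linear decay functions, both on networks and on discrete sets of sites. Its guarantee is determined by how much the cumulative weight $\Lambda$ decreases when a rank above $O(\log n)$ is multiplied by $1-1/e$. Under the stated complexity assumptions, the same quantity limits every polynomial-time algorithm, in the sense of Corollary 4.1. This yields exact thresholds for power weights and for the $k$-cover, $k$-centra, $k$-centdian-cover and trimmed-cover objectives in the ranges of Section 1.2.

Several questions remain. The exponent of the running time grows extremely fast as $\varepsilon$ decreases, so the algorithm establishes what is achievable but is not a practical solver. Negative modeling weights, which describe obnoxious facilities and equity objectives, are not covered. Finally, we do not know whether Theorem 2.1 remains true with the same running time if no level may fail.
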